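# A Short Proof of the Generalization Bound for Uncertainty-Aware Message Passing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chernikova et al. (2026) bound the $p$-Wasserstein distance between the empirical and population loss distributions of a message passing neural network with random node features and dependent training nodes. Their proof passes through algorithmic robustness, conditional loss measures, and a multinomial inequality that rests on Janson's theorem. We give a two-step proof that uses no concentration result beyond Markov's inequality. First, a product over each color class of the dependency graph shows that no union of covering cells is substantially oversampled. Second, one coupling turns this into a bound on the loss distributions. For $p=1$, we obtain the published inequality with the same constants. For $p>1$, we show that the published inequality is false as stated. The same two steps prove the correct version, in which the sampling term carries the optimal exponent $1/p$. For every $p$, the published right-hand side still bounds the risk gap and the distance between quantile-averaged losses.

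## 1 INTRODUCTION

Message passing neural networks (MPNNs) classify a node by aggregating features from its neighborhood. When those features are noisy, the loss at each node is a probability distribution, and the graph can make training nodes dependent. Chernikova et al. (2026) treat both effects in their generalization theorem (their Theorem 6). We take this as their main theorem, since their results on pseudometrics, compactness, and concentration all lead to it. Their adversarial robustness certificate is a separate result that we do not revisit.

The theorem asserts that, with probability at least $1-\delta$,

$$W_p(\widehat{\mathbb P}_\ell,\mathbb P_\ell)\le 2C\epsilon+Mt,\qquad t:=\sqrt{\frac{\chi}{N}\Big(2(K+1)\log 2+2\log\frac1\delta\Big)}. \tag{1}$$

Here $\widehat{\mathbb P}_\ell$ and $\mathbb P_\ell$ are the empirical and population loss measures, $C$ is a Lipschitz constant, and $M$ is the diameter of the set of node-wise loss measures. The sample has size $N$, its dependency graph has chromatic number $\chi$, and $K$ is the $\epsilon$-covering number of the sample space.

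First, we simplify the proof. The existing argument pays for the $L_1$ distance between two histograms, but a coupling only has to move the excess mass in the oversampled cells, which is half as much. This gains a factor of four in the exponent of the tail bound. With that gain, the inequality $\log(1+t)\ge t-t^2/2$ can replace the sharp concentration theorems, and no parameter has to be optimized.

Second, we determine when (1) holds. It is true for $p=1$ and false in general for each $p>1$. Our proof gives $2C\epsilon+Mt^{1/p}$ for all $p\ge1$, and no larger exponent is possible.

**Contributions.**

- We prove the generalization bound by a short elementary argument that uses none of the lemmas of Chernikova et al. (2026) and adds no assumptions.
- We correct the statement for $p>1$ and show that the corrected exponent is optimal.
- We replace the compactness argument for Gaussian features with a direct parametrization, which gives a covering number polynomial in $1/\epsilon$.

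Section 2 fixes notation, Section 3 states the guarantees, and Section 4 treats their tightness. Section 5 compares our proof with earlier ones, and Section 6 concludes. Appendix A contains the whole proof of the main theorem.

## 2 BACKGROUND

**Simple Graph Convolution.** Simple Graph Convolution (SGC) (Wu et al., 2019) with a Lipschitz output nonlinearity $\sigma$ maps a feature matrix $X$ to $\sigma(S^LXW)$. Here $S$ is the normalized adjacency matrix with self-loops and $W$ is a weight matrix. For a node $v$, let $\mathbb P_v$ be the law on $\mathbb R^f$ of the row $[S^LX]_v$, assumed to have a finite $p$th moment. A hypothesis acts on this row by $\Psi(x)=\sigma(xW)$.

**Wasserstein Distance and Quantiles.** For $p\in[1,\infty)$, the distance $W_p(\alpha,\beta)$ is the infimum of $(\mathbb E\|\xi-\xi'\|^p)^{1/p}$ over all couplings $\xi\sim\alpha$, $\xi'\sim\beta$. A law $\alpha$ on $\mathbb R$ has the quantile function $q_\alpha(u)=\inf\{x:\alpha((-\infty,x])\ge u\}$. If $U$ is uniform on $(0,1)$, then $q_\alpha(U)\sim\alpha$. For laws on $\mathbb R$ with finite $p$th moments,

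$$W_p(\alpha,\beta)=\|q_\alpha-q_\beta\|_{L^p(0,1)} \tag{2}$$

(Bobkov and Ledoux, 2019, Theorem 2.10). This classical formula is the only result we cite in the main proof. Its role is to provide an explicit optimal coupling of two loss measures.

**Sample Space and Covering Number.** The Feature Convolution Distance of Chernikova et al. (2026) on the space $V$ of nodes is $\mathrm{FCD}_p(v,v')=W_p(\mathbb P_v,\mathbb P_{v'})$. The sample space is $\mathcal Z=V\times\mathcal Y$, where $\mathcal Y$ is a finite set of labels. The distance $d_{\mathcal Z}((v,y),(v',y'))$ equals $\mathrm{FCD}_p(v,v')$ if $y=y'$ and is infinite otherwise. We give $\mathcal Z$ its Borel $\sigma$-algebra and write $K=K_\epsilon$ for the least number of closed $\epsilon$-balls that cover it.

**Dependency Graphs.** Let $G$ be a fixed graph on $\{1,\dots,N\}$. Random elements $z_1,\dots,z_N$ are *$G$-dependent* if any two disjoint index sets with no edge between them index independent families. By induction, the variables in one color class of a proper coloring are mutually independent. We write $\chi$ for the chromatic number of $G$.

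## 3 GENERALIZATION GUARANTEES

### 3.1 Generalization Bounds

**Settings.** The training sample $\mathcal S=(z_1,\dots,z_N)$ is $G$-dependent, and each $z_i$ has law $\nu$ on $\mathcal Z$. Its empirical measure is $\widehat\nu=\frac1N\sum_i\delta_{z_i}$. The loss $\ell(\cdot,y)$ is $C_\ell$-Lipschitz for every label $y$.

Given a hypothesis $\Psi$ and a point $z=(v,y)$, let $\Lambda_z$ be the law of $\ell(\Psi(\xi),y)$ for $\xi\sim\mathbb P_v$, and let $q_z$ be its quantile function. The quantities in (1) are

$$\widehat{\mathbb P}_\ell=\int\Lambda_z\,d\widehat\nu(z),\qquad \mathbb P_\ell=\int\Lambda_z\,d\nu(z),\qquad M=\sup_{z,z'\in\mathcal Z}W_p(\Lambda_z,\Lambda_{z'}).$$

As in the original theorem, $K$ and $M$ are finite and $C=C_LC_\ell$. The constant $C_L$ is any number such that $W_p(\Psi_\sharp\mathbb P_v,\Psi_\sharp\mathbb P_{v'})\le C_L\,\mathrm{FCD}_p(v,v')$ for all $v,v'$, where $\sharp$ denotes pushforward.

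**Proposition 1** (Lipschitz Continuity)**.** *The Lipschitz constant of $\Psi$ is an admissible value of $C_L$. For any admissible value, and any $z,z'$ with the same label,*

$$W_p(\Lambda_z,\Lambda_{z'})\le C\,d_{\mathcal Z}(z,z'). \tag{3}$$

Indeed, applying a $c$-Lipschitz map to both members of a coupling gives a coupling of the image laws and multiplies distances by at most $c$. We apply this to $\Psi$ and then to $\ell(\cdot,y)$.

Inequality (3) also settles measurability. It makes $z\mapsto\Lambda_z$ weakly continuous, so $z\mapsto\Lambda_z((-\infty,x])$ is Borel. Since $q_z(u)\le x$ exactly when $u\le\Lambda_z((-\infty,x])$, the map $(z,u)\mapsto q_z(u)$ is jointly measurable.

**Theorem 1** (Generalization)**.** *Let $p\ge1$, $\epsilon>0$, and $\delta\in(0,1)$, and let $t$ be as in (1). With probability at least $1-\delta$, simultaneously for all hypotheses and all $r\in[1,p]$,*

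$$W_r(\widehat{\mathbb P}_\ell,\mathbb P_\ell)\le 2C\epsilon+M\,t^{1/r}. \tag{4}$$

Appendix A gives the proof. Each hypothesis enters (4) with its own $C$ and $M$, so the theorem applies to the output of any learning algorithm. The case $r=p=1$ is exactly (1) for $p=1$, and the case $r=p>1$ is the corrected statement.

The two terms have a direct meaning. All but a fraction $t$ of the sample can be matched to population mass in the same covering cell. Matched mass moves by at most $2C\epsilon$, and the rest moves by at most $M$.

The measures $\widehat{\mathbb P}_\ell$ and $\mathbb P_\ell$ are mixtures, as in Chernikova et al. (2026, Eq. (150)). One could instead average the loss measures through their quantile functions. Let $\widehat{\mathbb Q}_\ell$ and $\mathbb Q_\ell$ be the laws of $\int q_z(U)\,d\widehat\nu(z)$ and $\int q_z(U)\,d\nu(z)$. Under this reading, (1) holds unchanged for every $p$.

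**Corollary 1.** *Let $\ell_{\mathrm{emp}}$ and $\ell_{\mathrm{exp}}$ be the means of $\widehat{\mathbb P}_\ell$ and $\mathbb P_\ell$. For every $p\ge1$, with probability at least $1-\delta$, all hypotheses satisfy*

$$|\ell_{\mathrm{emp}}-\ell_{\mathrm{exp}}|\le W_p(\widehat{\mathbb Q}_\ell,\mathbb Q_\ell)\le 2C\epsilon+Mt. \tag{5}$$

The corollary is also proved in Appendix A.

### 3.2 Properties of the Sample Space

Theorem 1 needs a finite cover but not compactness. For Gaussian features, such a cover can be constructed directly. We assume the uniform exponential moment bound of Chernikova et al. (2026, Eq. (106)) and use the Euclidean norm on $\mathbb R^f$. Another norm would change only the constants $R$ and $\kappa$ below.

**Proposition 2** (Covering Number)**.** *Suppose that every $\mathbb P_v$ is Gaussian and satisfies $\int e^{a\|x\|}d\mathbb P_v(x)\le B$, for fixed $a>0$ and $B<\infty$. Then $M<\infty$ for every hypothesis, and*

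$$K_\epsilon\le|\mathcal Y|\Big(1+\frac{2\kappa R}{\epsilon}\Big)^{f(f+3)/2}, \tag{6}$$

*where $R=\sqrt{2B}/a$, $\kappa=\big(\mathbb E(1+\|g\|^2)^{p/2}\big)^{1/p}$, and $g\sim\mathcal N(0,I_f)$.*

Appendix B gives the proof. For comparison, Theorem 4 of Chernikova et al. (2026) gives a bound that is exponential in $\epsilon^{-f}(\log(1/\epsilon))^f$.

## 4 TIGHTNESS

The exponent in (4) is forced by the problem.

**Theorem 2** (Optimal Exponent)**.** *Fix $p\ge1$, $\beta>1/p$, and $\delta\in(0,1)$. There is a binary classification problem with i.i.d. data, an SGC with ReLU output, and the cross-entropy loss such that, for $\epsilon=N^{-\beta/2}$,*

$$\Pr\big[W_p(\widehat{\mathbb P}_\ell,\mathbb P_\ell)\le2C\epsilon+Mt^\beta\big]\longrightarrow0\qquad(N\to\infty). \tag{7}$$

*In particular, taking $\beta=1$ shows that (1) fails for every $p>1$.*

Appendix C gives the proof, along with variants for nondegenerate Gaussian features and larger node spaces. The step that fails in the original argument is Eq. (153) of Chernikova et al. (2026). It bounds the distance between two mixtures linearly in the difference of their weights, whereas $W_p(\delta_0,(1-s)\delta_0+s\delta_1)=s^{1/p}$. Their bound on the risk gap and their generalization experiments use $W_1$, so this error does not affect them.

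## 5 RELATED WORK

**Robustness and Generalization.** Xu and Mannor (2012) derive generalization bounds by partitioning the sample space and applying the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner, 1996, Proposition A.6.6). Our cells and our union bound over sets of cells come from this line of work. Kawaguchi et al. (2022) obtain data-dependent refinements for independent samples. Vasileiou et al. (2025) extend the partition argument to graph-dependent samples through the inequality of Janson (2004), and the expression $t$ in (1) is theirs. The closest work is Chernikova et al. (2026), who adapt that argument to loss distributions. Park et al. (2026) and Keriven and Viegas (2026) study node-level generalization under other sampling models.

**Concentration under Graph Dependence.** Janson (2004) splits a dependent sum into independent parts and applies Hoeffding's method. Pelekis et al. (2015) give the simplest proof of Janson's inequality that we know. They establish a Hölder-type inequality through a geometric mean over color classes, reduce to Bernoulli variables, optimize an exponential moment, and bound the resulting relative entropy from below. We borrow their geometric mean and need none of the later steps. The weight $1+t$ per success is familiar from multiplicative Chernoff bounds (Hagerup and Rüb, 1990). Multiplying independent variables of mean at most one and averaging dependent ones is standard for e-values (Vovk and Wang, 2021).

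**Empirical Measures in Wasserstein Distance.** Matching mass within cells is a form of the classical maximal coupling. Boissard and Le Gouic (2014) and Weed and Bach (2019) use multiscale versions of it. The rate $N^{-1/(2p)}$ for finitely supported measures, which underlies Theorem 2, is also known (Bobkov and Ledoux, 2019; Weed and Bach, 2019).

**Comparison of Proofs.** The shortest earlier route to (1) that we know, valid for $p=1$, is the argument of Chernikova et al. (2026) with Janson's inequality proved as in Pelekis et al. (2015). Table 1 compares it with ours. The individual devices we use are known. Our contribution is the observation that, once only the excess mass is charged, a crude one-sided estimate already gives the published constant.

Table 1: Ingredients of the Two Proofs.

| Task | Earlier route | Appendix A |
|---|---|---|
| Dependence | Hölder-type inequality for dependency graphs | AM–GM inequality |
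| Tail of one count | Optimized exponential moment and a relative entropy bound | $\log(1+t)\ge t-t^2/2$ |
| All cells | Both tails and conversion to an $L_1$ bound | One tail |
| Loss measures | Conditional loss measures, an intermediate mixture, and two transport estimates | One coupling |
| Valid range | $p=1$ | All $p\ge1$ |

## 6 CONCLUSION

The generalization bound for MPNNs with uncertain node features follows from Markov's inequality and one coupling. The argument recovers the published bound for $p=1$ and supplies the optimal exponent for $p>1$, where the published bound fails. It uses the architecture only through (3), so it applies to any model whose loss measures are Lipschitz on a finitely covered sample space.

## A GENERALIZATION GUARANTEES

**Theorem 1** (restated)**.** *With probability at least $1-\delta$, all hypotheses and all $r\in[1,p]$ satisfy $W_r(\widehat{\mathbb P}_\ell,\mathbb P_\ell)\le2C\epsilon+Mt^{1/r}$.*

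*Proof.* Cover $\mathcal Z$ by $K$ closed $\epsilon$-balls and assign each point to the first ball that contains it. This gives Borel cells $B_1,\dots,B_K$ of diameter at most $2\epsilon$.

**Step 1: No union of cells is oversampled by more than $t$.** Fix a union of cells $A$ and a proper coloring of $G$ with classes $I_1,\dots,I_\chi$. Put

$$Y_c=\prod_{i\in I_c}\Big[\big(1+t\,\mathbf 1_A(z_i)\big)\,e^{-t\nu(A)}\Big],\qquad c=1,\dots,\chi.$$

The factors of $Y_c$ are independent with mean $(1+t\nu(A))e^{-t\nu(A)}\le1$, so $\mathbb EY_c\le1$. If $\widehat\nu(A)-\nu(A)>t$, then the AM–GM inequality and $\log(1+t)\ge t-t^2/2$ give

$$\frac1\chi\sum_cY_c\ \ge\ \Big(\prod_cY_c\Big)^{1/\chi}=\exp\Big(\frac N\chi\big[\widehat\nu(A)\log(1+t)-t\nu(A)\big]\Big)\ \ge\ \exp\Big(\frac N\chi\Big[t^2-\frac{t^2}2\Big]\Big)=\frac{2^{K+1}}\delta.$$

By Markov's inequality, this has probability at most $\delta/2^{K+1}$. There are at most $2^K$ choices of $A$, so with probability at least $1-\delta$,

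$$\widehat\nu(A)-\nu(A)\le t\quad\text{for every union of cells }A. \tag{8}$$

**Step 2: Match mass within cells.** Fix a sample satisfying (8) and any hypothesis. Pair up as much mass as possible inside each cell by setting

$$\gamma_0=\sum_j\frac{\widehat\nu|_{B_j}\otimes\nu|_{B_j}}{\max\{\widehat\nu(B_j),\nu(B_j)\}},$$

where terms with denominator zero are omitted. This measure has mass $\sum_j\min\{\widehat\nu(B_j),\nu(B_j)\}$, and its marginals are at most $\widehat\nu$ and $\nu$. Each marginal therefore leaves a remainder of mass $T=\sum_j(\widehat\nu(B_j)-\nu(B_j))_+$. Applying (8) to the union of the oversampled cells gives $T\le t$. If $T>0$, add to $\gamma_0$ the product of the two remainders divided by $T$. The result is the law of a pair $Z\sim\widehat\nu$, $Z'\sim\nu$ that lies in a common cell except with probability at most $t$.

Let $\Delta=\|q_Z-q_{Z'}\|_{L^p}$. By (2) and (3), $\Delta\le2C\epsilon$ when $Z$ and $Z'$ share a cell, and $\Delta\le M$ always. For an independent uniform $U$, the variables $q_Z(U)$ and $q_{Z'}(U)$ have laws $\widehat{\mathbb P}_\ell$ and $\mathbb P_\ell$. Hence, for $1\le r\le p$,

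$$W_r(\widehat{\mathbb P}_\ell,\mathbb P_\ell)^r\le\mathbb E|q_Z(U)-q_{Z'}(U)|^r\le\mathbb E\Delta^r\le(2C\epsilon)^r+M^rt\le\big(2C\epsilon+Mt^{1/r}\big)^r.\qquad\square$$

**Corollary 1** (restated)**.** *With probability at least $1-\delta$, all hypotheses satisfy (5).*

*Proof.* Work on the event (8), with $Z$, $Z'$, and $\Delta$ as above. Since $M<\infty$, the functions $q_z$ are uniformly bounded in $L^p$. Thus $\widehat q(u)=\mathbb E\,q_Z(u)$ and $\bar q(u)=\mathbb E\,q_{Z'}(u)$ belong to $L^p$. The variables $\widehat q(U)$ and $\bar q(U)$ have laws $\widehat{\mathbb Q}_\ell$ and $\mathbb Q_\ell$, and means $\ell_{\mathrm{emp}}$ and $\ell_{\mathrm{exp}}$. Jensen's and Minkowski's inequalities give

$$|\ell_{\mathrm{emp}}-\ell_{\mathrm{exp}}|\le W_p(\widehat{\mathbb Q}_\ell,\mathbb Q_\ell)\le\|\widehat q-\bar q\|_{L^p}\le\mathbb E\Delta\le2C\epsilon+Mt.\qquad\square$$

## B COVERING NUMBER

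**Proposition 2** (restated)**.** *For Gaussian features with a uniform exponential moment bound, (6) holds and $M<\infty$.*

*Proof.* Represent $\mathbb P_v=\mathcal N(\mu_v,\Sigma_v)$ by $\theta_v=(\mu_v,\Sigma_v^{1/2})$. With the Frobenius norm on symmetric matrices, $\theta_v$ lies in a Euclidean space of dimension $D=f(f+3)/2$. Since $e^s\ge s^2/2$ for $s\ge0$,

$$|\theta_v|^2=\|\mu_v\|^2+\operatorname{tr}\Sigma_v=\int\|x\|^2\,d\mathbb P_v(x)\le 2B/a^2=R^2.$$

Couple all nodes through one standard Gaussian $g$ by setting $\xi_v=\mu_v+\Sigma_v^{1/2}g$. The Cauchy–Schwarz inequality gives $\|\xi_v-\xi_{v'}\|\le|\theta_v-\theta_{v'}|\,(1+\|g\|^2)^{1/2}$. Therefore $\mathrm{FCD}_p(v,v')\le\kappa\,|\theta_v-\theta_{v'}|$.

Let $\eta=\epsilon/\kappa$. If some parameters $\theta_v$ are pairwise more than $\eta$ apart, the balls of radius $\eta/2$ around them are disjoint and lie in a ball of radius $R+\eta/2$. Comparing volumes shows that there are at most $(1+2R/\eta)^D$ of them. A maximal such family gives an $\epsilon$-cover of $V$, and taking one copy per label proves (6).

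Finally, by (3), every $\Lambda_z$ is within $C\epsilon$ of one of finitely many measures with finite $p$th moments. Hence $M<\infty$. $\square$

## C TIGHTNESS

**Theorem 2** (restated)**.** *For $\beta>1/p$ and $\epsilon=N^{-\beta/2}$, the limit (7) holds for some SGC with ReLU output, cross-entropy loss, and i.i.d. data.*

*Proof.* Take isolated nodes, so that $S$ is the identity, and give each node the one-dimensional feature law $\delta_1$. Let the labels be independent fair bits with sample mean $\bar y$. Let the algorithm always return $W=(1,0)$, so that the logits are $(1,0)$.

The cross-entropy losses of the two labels are $b=\log(1+e^{-1})$ and $\log(1+e)=b+1$. Thus $M=1$, $K=2$, $\chi=1$, and we may take $C=\sqrt2$. The loss measures are

$$\mathbb P_\ell=\tfrac12\delta_b+\tfrac12\delta_{b+1},\qquad\widehat{\mathbb P}_\ell=(1-\bar y)\,\delta_b+\bar y\,\delta_{b+1}.$$

Every coupling moves mass at least $|\bar y-\frac12|$ over distance one, so $W_p(\widehat{\mathbb P}_\ell,\mathbb P_\ell)^p\ge|\bar y-\frac12|$. On the other hand, $2C\epsilon+Mt^\beta=cN^{-\beta/2}$ with $c$ independent of $N$. The event in (7) therefore implies

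$$\sqrt N\,\big|\bar y-\tfrac12\big|\le c^pN^{(1-\beta p)/2}.$$

The right-hand side tends to zero, while $\sqrt N(\bar y-\frac12)$ converges in law to $\mathcal N(0,\frac14)$ by the central limit theorem. Hence the probability tends to zero. $\square$

**Nondegenerate Features.** Fix $p>1$ and an $N$ for which (1) fails above with probability greater than $\delta$. Replace $\delta_1$ by $\mathcal N(1,s^2)$. The values of $K$, $\chi$, and $C$ do not change. Coupling $1$ with $1+sg$ shows that each $\Lambda_z$ and both mixtures move by $O(s)$ in $W_p$, so $M$ also changes by $O(s)$. There are finitely many label vectors, so every strict violation of (1) persists for small $s>0$.

**Larger Node Spaces.** Let $V$ be any node space with a finite $1$-cover, and keep the fair labels. Take $W=0$ and the $1$-Lipschitz loss $\ell(u,y)=|u_1-y|$. Then $\Lambda_{(v,y)}=\delta_y$, $C=0$, and $M=1$. With $\epsilon=1$, the right-hand side of (1) is $O(N^{-1/2})$, and the same calculation refutes (1) for every $p>1$.

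One can also keep the cross-entropy example and enlarge $V$ to the whole one-dimensional Gaussian class of Proposition 2, with $B\ge e^a$. Then $K_\epsilon=O(\epsilon^{-2})$, so the choice $\epsilon=N^{-1/4}$ makes the right-hand side of (1) of order at most $N^{-1/4}$. In this setting, the same calculation refutes (1) for every $p>2$.
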